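# The Limits of Low-Degree and Constant-Depth Prediction Against Pushdown Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of gambling on an arbitrary binary word of length $n$ nearly as well as the best automaton of size $S$ is considered. For finite automata with $S=n^{o(1)}$ it is solved by counting blocks, which can be done in constant parallel time. One stack is shown to change the situation. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and $(\log n)^{1/c}\le S\le n$, there are random words on which a deterministic pushdown automaton of size $S$ gains $1/2-\varepsilon$ bits per letter, although polynomials of degree $S^c$ cannot tell them from coin tosses. A general theorem transferring such bounds from polynomials to constant-depth circuits is then proved. It follows that the least regret of constant-depth, polynomial-size methods against real-time pushdown automata tends to exactly $1/2$ when $S$ is superpolylogarithmic and subpolynomial. Without computational restrictions it tends to $0$. These bounds are unconditional. Their extension to all polynomial-time methods is left as a conjecture.

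## 1. Introduction

The algorithmic approach to prediction assumes no probabilistic model. One fixes a class of machines and seeks a single method that does about as well as the best of them on every sequence. Ryabko [17] gave such a method for finite automata (see also [7, 19]) and noted that no algorithm has this property for Turing machines.

For classes between these two, existence is usually easy, since the machines can be enumerated and mixed. The substantial question is whether a good method can be much cheaper than a search through the class. For finite automata it can: block statistics serve all automata with $n^{o(1)}$ states at once. We ask whether this remains true for automata with one stack, and give a negative answer in two standard restricted models of computation.

We use Kelly's game [12] on words $x=x_1\cdots x_n\in\{0,1\}^n$, with $n$ known and $\log=\log_2$. Before the $i$th letter a method $J$ splits its capital into shares $P_J(a/x_1\cdots x_{i-1})$, $a\in\{0,1\}$. The stake on the letter that occurs is doubled. Put

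$$P_J(x)=\prod_{i=1}^nP_J(x_i/x_1\cdots x_{i-1}),\qquad L_J(x)=1+\frac1n\log P_J(x).\tag{1}$$

Thus $L_J(x)\le1$ is the gain in bits per letter. The *regret* of $J$ against a class is the supremum of $L_\alpha(x)-L_J(x)$ over all words $x$ and all $\alpha$ in the class. Table I shows the values obtained below for automata of size $S$ when

$$\log S/\log\log n\to\infty,\qquad \log S/\log n\to0.\tag{2}$$

**TABLE I.** The limit of the least regret under condition (2)

| Class of automata | Arbitrary methods | Constant depth, polynomial size |
|---|---|---|
| Finite | $0$ | $0$ |
| Deterministic real-time pushdown | $0$ | $1/2$ |

The main result is the lower bound in the last entry, together with the statement about polynomials that underlies it. In Section 2 we construct words that an automaton predicts but polynomials of degree $S^c$ do not distinguish from noise. In Section 3 we pass from polynomials to circuits. In Section 4 an elementary estimate shows that the constant $1/2$ is exact.

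Pushdown gamblers were studied by Doty and Nichols [6], who found sequences on which a stack halves the loss of finite automata. Related separations from Lempel–Ziv coding and from normality appear in [15, 5]. In those examples the winning automaton is explicit, so a predictor can simply run it. They do not show that an unknown automaton is hard to compete with. Computational lower bounds for hidden Markov models were obtained in [18, 9] under hardness assumptions. For binary models with $n^{o(1)}$ states, however, the excess loss tends to zero in polynomial time [9], so a constant gap cannot arise there.

The low-degree method is described in [13], and some of its rigorous consequences in [11]. Our random deletions adapt the unpredictable paths of Benjamini, Pemantle and Peres [3], which were applied to detection problems in [2]. Our transfer theorem follows Braverman's argument for bounded independence [4]. The added ingredient is control of the $L^2$ norm of his polynomial. Bounding polynomials with such control are used in [8], where their degree for formulas of size $s$ is of order $\sqrt s$ up to logarithms. We need, and obtain, polylogarithmic degree.

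As an illustration, take a random text. Delete a small part of it, reverse the rest, and encipher each remaining symbol by one of several secret substitutions, announcing its number. Append the result to the text. An automaton that knows the substitutions and the deleted places predicts almost all of the second half. Someone who knows only the substitutions can recover the alignment, and someone who knows only the alignment can recover the substitutions. We shall choose the deletions so that low-degree statistics give no start on either task.

## 2. Pushdown Prediction

A *pushdown automaton* has finite sets of states and stack symbols, and its *size* is the total number of both. It starts with an empty stack. Its stakes are determined by its *mode*, the pair consisting of the state and the top symbol (or the fact that the stack is empty). After seeing a letter it changes state and pushes one symbol, pops one symbol, or leaves the stack alone. These actions are determined by the mode and the letter. Thus all our automata are deterministic and work in real time. Let $\Pi_S$ be the class of automata of size at most $S$, and let $F_S$ be the subclass that does not use the stack.

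There are $2^{O(S^2\log S)}$ transition tables, each with at most $S^2$ modes. Estimate the stakes in each mode by Laplace's rule and mix the tables with equal weights. For $S\le n$ this method has regret $O(S^2\log n/n)$ against $\Pi_S$, which gives the first column of Table I. Its running time is $2^{O(S^2\log S)}n^{O(1)}$. This is polynomial when $S\le(\log n)^{1/3}$.

Below, $\mathbf E f$ and $\|f\|_p$ refer to the uniform distribution when $f$ is a function on $\{0,1\}^n$. We call a distribution $\mu$ on $\{0,1\}^n$ *$(t,\delta)$-uniform* if

$$|\mathbf E_\mu f-\mathbf Ef|\le\delta\|f\|_2\tag{3}$$

for every real polynomial $f$ of degree at most $t$.

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. If $n$ is sufficiently large and $(\log n)^{1/c}\le S\le n$, then there is an $(S^c,S^{-c})$-uniform distribution $\mu$ on $\{0,1\}^n$ such that every $x$ in its support satisfies*

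$$L_\alpha(x)\ge1/2-\varepsilon\quad\text{for some }\alpha\in\Pi_S.$$

*Moreover, $\alpha$ finishes $x$ with an empty stack, in a state not visited before.*

*Proof.* Fix an integer $m\ge1/\varepsilon$ and put $c=1/(32(m+1))$. Constants in $O(\cdot)$ may depend on $m$. Let $D=2^b$ be the largest power of two with $D^{m+1}\le S$, and put

$$\Sigma=\{0,1\}^{mb},\quad q=|\Sigma|=D^m,\quad t=\lfloor D^{1/16}\rfloor,\quad H=2t+1,\quad T=2H^2.$$

Let $M$ be the largest integer such that, with $N=\lfloor(1+1/m)M\rfloor$,

$$n_0=NT(1+mb)+MT(m+1)b<n.$$

Put $\lambda=1+\log M$. For large $n$ we have

$$t\ge S^c,\qquad\lambda\le D^{1/16},\qquad T\le18D^{1/8},\qquad n-n_0=O(Tb)=o(n).\tag{4}$$

*The deletions.* Let $2^{v(j)}$ be the largest power of two dividing $j$. Choose independent integers $g_1,\dots,g_M$, with $g_j$ uniform on

$$\{0,1,\dots,\lfloor2^{v(j)}/(m\lambda)\rfloor\},$$

and put $G_j=g_1+\cdots+g_j$, $G_0=0$. At most $M/2^l$ indices have $v(j)=l$. Hence $\sum_j2^{v(j)}\le M\lambda$ and $G_M\le M/m$.

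The text consists of independent uniform symbols $y_1,\dots,y_{NT}\in\Sigma$, divided into $N$ *records* of $T$ symbols. The records numbered $j+G_j$, $1\le j\le M$, are called *kept*. The $i$th kept symbol is $y_{\sigma(i)}$, where

$$\sigma(i)=i+T\,G_{\lceil i/T\rceil},\qquad1\le i\le MT.$$

The map $\sigma$ is strictly increasing.

*The word.* Choose independently and uniformly a vector $u\in\{0,1\}^H$ of weight greater than $t$, and permutations $\pi_r$ of $\Sigma$, $r\in\{0,1\}^b$. To *encode* a bit, write down a fresh binary $H\times H$ matrix $A$, uniform subject to the condition that the majority of the entries of $Au \bmod 2$ equals this bit. The word $x$ has three parts.

1. The $N$ records, each preceded by a *header* of $T$ bits. The header encodes two bits: whether the record is kept, and whether it is the last.
2. The pairs $(r_i,z_i)$ for $i=MT,\dots,1$. Here the $r_i\in\{0,1\}^b$ are independent and uniform, and $z_i=\pi_{r_i}(y_{\sigma(i)})$.
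3. A padding of $n-n_0\ge1$ independent uniform bits.

Let $\mu$ be the distribution of $x$.

*The automaton.* It has $u$ and the $\pi_r$ built in. It decodes a header with $O(TH)$ states, storing a position, a running parity, a count of odd rows and one decoded bit. It reads a record with $O(Tq)$ states and pushes its symbols if the record is kept.

In the second part it stores $r_i$ and the position in $z_i$, which takes $O(Db)$ states. It stakes everything on the successive bits of $\pi_{r_i}(y)$, where $y$ is the top symbol, and pops $y$ at the last of them. When the stack is empty it counts off the padding and enters a final state. On all letters outside the $z_i$ it stakes equal shares.

The size is $O(Tq+TH+Db+Tb)$, which is at most $D^{m+1}\le S$ for large $n$. The capital is doubled exactly $MTmb$ times and never decreases. Since $n_0\le MTb(2m+3)$, we get

$$L_\alpha(x)\ge\frac m{2m+3}\cdot\frac{n_0}n\ge\frac12-\varepsilon$$

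for large $n$. It remains to prove (3).

*Removing the headers.* Condition on $u$, on all letters outside the headers, and on all the vectors $Au$. The rows of the matrices are then independent, and each is uniform on a coset of $u^\perp$. Since $u$ has weight greater than $t$, any $t$ header bits are independent and uniform. Therefore the expectation of a polynomial of degree at most $t$ does not change if the headers are replaced by fresh uniform bits. We make this replacement.

The density of the resulting distribution with respect to the uniform one is

$$\mathbf E_{\sigma,\pi}\prod_{i=1}^{MT}(1+\phi_i),\qquad\phi_i=q\,\mathbf 1[z_i=\pi_{r_i}(y_{\sigma(i)})]-1.$$

Write $\phi_I=\prod_{i\in I}\phi_i$. The average of $\phi_i$ over $z_i$ is zero, and no other factor depends on $z_i$. Hence $\phi_I$ is orthogonal to every monomial of degree less than $|I|$. For $\deg f\le t$ it follows that

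$$\mathbf E_\mu f-\mathbf Ef=\mathbf E(f\Lambda),\qquad\Lambda=\mathbf E_{\sigma,\pi}\sum_{1\le|I|\le t}\phi_I.\tag{5}$$

*The norm of $\Lambda$.* Let $(\sigma',\pi')$ be an independent copy of $(\sigma,\pi)$, with corresponding functions $\phi'_I$. Fix both copies. If $I\ne I'$, then $\mathbf E(\phi_I\phi'_{I'})=0$. If $I=I'$, averaging over the $z_i$ gives

$$\mathbf E(\phi_I\phi_I')=\mathbf E_{y,r}\prod_{i\in I}\Big(q\,\mathbf 1[\pi_{r_i}(y_{\sigma(i)})=\pi'_{r_i}(y_{\sigma'(i)})]-1\Big).\tag{6}$$

Suppose that $\sigma(i)\ne\sigma'(i)$ for some $i\in I$. Take the largest such $i$ and assume, by symmetry, that $\sigma(i)>\sigma'(i)$. Both maps are increasing, and they agree at the larger elements of $I$. So $y_{\sigma(i)}$ occurs only once in the product. Since $\pi_{r_i}$ is a permutation, averaging over this symbol makes (6) zero.

If instead $\sigma=\sigma'$ on $I$, the factors in (6) are independent and have the common mean

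$$\theta=\frac1D\sum_r\big(\operatorname{fix}(\pi_r^{-1}\pi_r')-1\big),$$

where $\operatorname{fix}$ is the number of fixed points. Put $V=\#\{i:\sigma(i)=\sigma'(i)\}$. Since $V$ and $\theta$ are independent, we obtain the identity

$$\|\Lambda\|_2^2=\sum_{k=1}^t\mathbf E\binom Vk\;\mathbf E\theta^k.\tag{7}$$

We first estimate the overlap. Any $w$ consecutive positive integers include one with $2^{v(j)}>w/2$, and the corresponding $g_j$ takes more than $w/(2m\lambda)$ equally likely values. Thus an increment $G_{j+w}-G_j$ coincides with its independent copy with probability at most $2m\lambda/w$. Increments over disjoint intervals are independent.

Now $\mathbf E\binom Vk$ is the sum, over $i_1<\cdots<i_k$, of the probability that $\sigma$ and $\sigma'$ agree at all these indices. Choose the indices in turn. The next one may lie in the same kept record as its predecessor, which allows at most $T$ choices and imposes no new condition. Otherwise it lies $w\ge1$ kept records later, which allows $T$ choices and contributes a factor at most $2m\lambda/w$. For $i_1$ we count from record $0$. Consequently

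$$\mathbf E\binom Vk\le\Big(T\Big(1+\sum_{w=1}^M\frac{2m\lambda}w\Big)\Big)^k\le(3m\lambda^2T)^k\le(54mD^{1/4})^k.\tag{8}$$

Next we estimate $\theta$. The first $q$ moments of the number of fixed points of a uniform permutation of $q$ points are those of a Poisson variable with mean $1$. So for $k\le t$ we have $\mathbf E\theta^k=\mathbf E(Y/D)^k$, where $Y+D$ is Poisson with mean $D$. In particular $\mathbf E\theta=0$.

Put $h=\sqrt{k/D}\le1$. Then $\mathbf Ee^{\pm hY}\le e^{Dh^2}=e^k$ and $|Y|^k\le(k/(eh))^ke^{h|Y|}$. This gives

$$|\mathbf E\theta^k|\le2(k/D)^{k/2}.\tag{9}$$

For large $D$ we have $54mD^{1/4}\sqrt{t/D}\le D^{-1/8}$. From (7)–(9),

$$\|\Lambda\|_2^2\le2\sum_{k\ge2}D^{-k/8}\le4D^{-1/4}\le t^{-2}.$$

Together with (4), (5) and the Cauchy–Schwarz inequality, this proves (3). The theorem is proved.

## 3. Constant-Depth Prediction

We consider circuits of AND and OR gates of unbounded fan-in, applied to letters and their negations. Polynomial size and constant depth correspond to constant time on polynomially many parallel processors.

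A method has *depth $d$ and size $s$* if each stake $P_J(1/x_1\cdots x_{i-1})$ is a finite binary fraction in $[0,1]$, every digit of which is computed by a circuit of depth at most $d$ and size at most $s$. It has *degree $t$* if each such stake is a polynomial of degree at most $t$. The latter class includes the methods that adaptively inspect at most $t$ earlier letters for each prediction.

Let $f^{>k}$ denote the part of the Fourier–Walsh expansion of $f$ above degree $k$. Let $U_\tau$ be the operator that multiplies the part of degree $j$ by $e^{-\tau j}$. It is self-adjoint and does not increase $\|\cdot\|_\infty$. We use three known results.

**(A)** (Linial, Mansour and Nisan [14].) If $F$ is computed by a circuit of depth $d$ and size $s$, then $\|F^{>k}\|_2^2\le2s\,2^{-k^{1/d}/20}$.

**(B)** (Mendel and Naor [16, Theorem 5.1], for scalar functions and $p=4/3$.) There are absolute constants $a_1,a_2,a_3>0$ such that, if $0<\tau\le1$ and $\psi$ is orthogonal to all polynomials of degree less than $r$, then
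$$\|U_\tau\psi\|_{4/3}\le a_1\exp(-a_2r\tau^{a_3})\|\psi\|_{4/3}.$$

**(C)** (Braverman [4].) Let $F$ have depth $d$ and size $s\ge\max(n,2)$. Let $\nu$ be any distribution on $\{0,1\}^n$, let $0<\delta\le1/2$, and put $\ell=\log(s/\delta)$. Then there are a polynomial $f$ and a circuit $\mathcal E$ of depth $O(d)$ such that $\nu(\mathcal E=1)\le\delta/2$ and $f=F$ wherever $\mathcal E=0$. The quantities $\deg f$, $\log\|f\|_\infty$ and the logarithm of the size of $\mathcal E$ are at most $\ell^{O_d(1)}$.

Statement (A) gives approximation in $L^2$. We need it in $L^4$.

**Lemma.** *Let $h\ge2$ be an integer, and let $F$ have depth $d$ and size at most $2^h$. Then there is a polynomial $\tilde F$ of degree $h^{O_d(1)}$ with $\|F-\tilde F\|_4\le2^{1-h}$.*

*Proof.* Put $k=(200h)^d$ and $\tau=1/(16k)$. By (A), $\|F^{>k}\|_2\le16^{-h}$. Consider

$$R=(I-U_\tau)^hF.$$

The operator $(I-U_\tau)^h$ multiplies the part of degree $j\le k$ by at most $(\tau j)^h\le16^{-h}$, and every other part by at most $1$. Hence $\|R\|_2\le2\cdot16^{-h}$. Also $\|R\|_\infty\le2^h$. Therefore

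$$\|R\|_4^2\le\|R\|_2\|R\|_\infty\le4^{-h}.$$

The binomial formula gives $F-R=U_\tau W$ with $\|W\|_\infty\le2^h$. By duality, the $L^4$ distance from $U_\tau W$ to the polynomials of degree less than $r$ is the supremum of $\mathbf E(\psi\,U_\tau W)$ over all $\psi$ orthogonal to these polynomials with $\|\psi\|_{4/3}\le1$. By (B),

$$\mathbf E(\psi\,U_\tau W)=\mathbf E(W\,U_\tau\psi)\le2^ha_1\exp(-a_2r\tau^{a_3}).$$

This is at most $2^{-h}$ for some $r=h^{O_d(1)}$. Adding $\|R\|_4\le2^{-h}$ proves the lemma.

The next theorem applies to any distribution. No symmetry or added noise is required.

**Theorem 2.** *For every $d$ there is $C$ with the following property. Let $F$ have depth $d$ and size $s\ge\max(n,2)$, and let $0<\delta\le1/2$. If $\mu$ is $(t,\delta)$-uniform with $t\ge(\log(s/\delta))^C$, then*

$$|\mathbf E_\mu F-\mathbf EF|\le10\delta.$$

*Proof.* Apply (C) with $\nu$ equal to the average of $\mu$ and the uniform distribution. Then $\mathcal E=1$ has probability at most $\delta$ under each of the two. By the lemma there is a polynomial $\tilde{\mathcal E}$ of degree $\ell^{O_d(1)}$ with

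$$\|f\|_\infty\|\tilde{\mathcal E}-\mathcal E\|_4\le\delta.$$

Put

$$F'=F\vee\mathcal E,\qquad g=f(1-\tilde{\mathcal E}),\qquad p=1-(1-g)^2.$$

For a suitable $C$ we have $\deg p\le t$. Considering the two values of $\mathcal E$, we find

$$F'-g=\mathcal E+f(\tilde{\mathcal E}-\mathcal E).$$

Hence $\|F'-g\|_2\le2\sqrt\delta$ and $\|F'-g\|_4\le2$.

If $F'=0$, then $f=0$, and so $g=p=0$. Thus at every point

$$F'-p=(F'-g)^2\ge0.$$

It follows that $\mathbf Ep\ge\mathbf EF'-4\delta$ and $\|p\|_2\le1+\|F'-g\|_4^2\le5$. Using (3), we get

$$\mathbf E_\mu F\ge\mathbf E_\mu F'-\delta\ge\mathbf E_\mu p-\delta\ge\mathbf Ep-6\delta\ge\mathbf EF-10\delta.$$

The same argument for $1-F$ gives the opposite inequality. The theorem is proved.

We now return to the game.

**Theorem 3.** *For every $\varepsilon>0$ and $d$ there is $c>0$ such that the following holds for all sufficiently large $n$ and $(\log n)^{1/c}\le S\le n$. Let $\mathcal J$ be a family of at most $2^{S^c}$ methods. Suppose that each of them has either degree $S^c$, or depth $d$ and size $2^{S^c}$. Then there are $x\in\{0,1\}^n$ and $\alpha\in\Pi_S$ such that*

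$$L_\alpha(x)\ge1/2-\varepsilon,\qquad L_J(x)\le\varepsilon\quad\text{for all }J\in\mathcal J.\tag{10}$$

*Proof.* Let $c_1$ be the constant of Theorem 1. Put $K=\lfloor\sqrt S\rfloor$, $t=K^{c_1}$ and $\delta=1/t$. Divide the $n$ positions into $K$ consecutive parts whose lengths differ by at most one. Each length is at least $K$. If $c\le c_1/3$, Theorem 1 applies to each part with $K$ in place of $S$.

Fill the parts independently from the corresponding distributions. Identify the final state of each automaton with the initial state of the next. This gives an automaton of size at most $K^2\le S$ that satisfies the first inequality in (10).

Fix $J\in\mathcal J$. Write $p_i=P_J(1/x_1\cdots x_{i-1})$ and $\xi_i=(2x_i-1)(2p_i-1)$. The capital is multiplied by $1+\xi_i$ at step $i$, so

$$L_J(x)\le\frac1{n\ln2}\sum_{i=1}^n\xi_i.\tag{11}$$

Fix all parts preceding the one that contains $i$. If the current part were uniform, $\xi_i$ would have mean zero. We compare this with its actual distribution, which is $(t,\delta)$-uniform.

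If $J$ has degree $S^c$, then $\xi_i$ is a polynomial of degree at most $S^c+1\le t$, bounded by $1$. Its conditional mean is therefore at most $\delta$.

In the other case $p_i=\sum_{j\ge0}2^{-j}\beta_j$, where the digits $\beta_j$ are computed by circuits. Each function

$$(2x_i-1)\beta_j=x_i\beta_j-(1-x_i)\beta_j$$

is a difference of two circuits of depth $d+1$ and size $O(2^{S^c})$, and $2^{S^c}\ge n$. For sufficiently small $c$, Theorem 2 applies to both circuits. The conditional mean of $\xi_i$ is then at most $2\cdot2\cdot20\delta+\delta=81\delta$.

The sum of the $\xi_i$ over one part is at most $2n/K$ in absolute value. By Azuma's inequality,

$$\Pr\Big\{\sum_i\xi_i>(81\delta+\varepsilon/2)n\Big\}\le\exp(-\varepsilon^2K/128).$$

Outside this event, (11) gives $L_J(x)\le\varepsilon$ for large $n$. If $c<1/2$, the sum of these probabilities over $\mathcal J$ tends to zero. The theorem is proved.

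Since (10) holds for the whole family at once, it also holds for every fixed weighted mixture of its members. It even holds if the method is selected from $\mathcal J$ by unlimited computation after the entire word has been seen.

## 4. The Efficiency of Block Counting

We show that the loss in Theorem 3 cannot be increased, and that it disappears for finite automata. The estimate for finite automata is standard (compare [19, 9]). The factor two for a stack is the one that occurs in the examples of [6].

**Theorem 4.** *There is a method $J_0$ of constant depth and polynomial size such that, for all $x\in\{0,1\}^n$ and $S\ge2$,*

$$L_{J_0}(x)\ge L_\alpha(x)-O\Big(\frac{\log S}{\log n}\Big)\quad\text{for }\alpha\in F_S,\tag{12}$$

$$L_{J_0}(x)\ge\max\{0,\,2L_\alpha(x)-1\}-O\Big(\frac{\log(S\log n)}{\log n}\Big)\quad\text{for }\alpha\in\Pi_S.\tag{13}$$

*Proof.* Put $k=\lfloor\frac12\log n\rfloor$ and $B=\lfloor n/k\rfloor$. Cut $x$ into blocks $v_1,\dots,v_B$ of length $k$, and stake equal shares on the remainder. Let $N(w)$ be $2^{k-|w|}$ plus the number of earlier blocks beginning with $w$. After a prefix $w$ of the current block, stake

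$$N(wa)/(N(w0)+N(w1))$$

on the letter $a$. This is Laplace's rule for blocks. For any subprobability distribution $\nu$ on $\{0,1\}^k$, it gives the blocks probability at least $(B+1)^{-2^k}\prod_i\nu(v_i)$.

Circuits of constant depth and polynomial size can count up to a factor $1\pm1/\log n$ [1]. They can also compute any Boolean function of $O(\log n)$ bits. Define $J_0$ by using such approximate counts and rounding the stakes to $3\lceil\log n\rceil$ binary places. This costs $O(1/\log n)$ bits per letter. Hence

$$1-L_{J_0}(x)\le-\frac1n\sum_{i=1}^B\log\nu(v_i)+O(1/\log n).\tag{14}$$

The uniform $\nu$ gives the term $0$ in (13). For $\alpha\in F_S$, let $\nu$ be the average, over starting states, of the distributions that $\alpha$ assigns to a block. Then $P_\alpha(x)\le S^B\prod_i\nu(v_i)$, and (12) follows.

Let $\alpha\in\Pi_S$. In its run on the $B$ blocks, join each pop to the corresponding push by an arc. Arcs do not cross, and no arc encloses an unmatched push. Call the set of all arcs from one given block to a given later block a *bundle*. The nonempty bundles are the edges of an outerplanar graph on $B$ vertices, so there are at most $2B$ of them.

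The arcs of a bundle are nested. Let $X$ be the interval from its first push to its last push, and $Y$ the interval from its first pop to its last pop. Any arc with an endpoint in $X\cup Y$ either belongs to the bundle or lies entirely within $X$ or within $Y$. It follows that all these intervals are disjoint. They cut the blocks into at most $9B$ segments, counting the gaps between them. Every pop in a gap is matched in the same gap, because an arc within one block cannot enclose an endpoint of a bundle.

Regard the top symbol as part of the mode, and call the symbols below it *buried*. Let $P_u(w\mid\gamma)$ be the product of the stakes on $w$ when $\alpha$ starts in mode $u$ with buried string $\gamma$. If a missing symbol is requested, supply a fixed one. Write $P_u(w)$ when $\gamma$ is empty, and let $\gamma(u,v)$ be the buried string left by reading $v$ from such a start.

For modes $u,u'$ and $0\le j,l\le k$, consider the distribution

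$$Q_{u,u',j,l}(w)=\sum_{v\in\{0,1\}^j}P_u(v)\,P_{u'}(w\mid\gamma(u,v)),\qquad w\in\{0,1\}^l.$$

There are at most $\Phi=S^4(k+1)^2$ of these. Taking $j=0$ gives $P_{u'}$.

A gap carrying the word $v$ contributes a factor $a=P_u(v)$ to $P_\alpha(x)$. One of the distributions $Q$ gives it probability $a\ge a^2$.

The two intervals of a bundle, carrying $v$ and $w$, contribute $a=P_u(v)$ and $a'=P_{u'}(w\mid\gamma(u,v))$. Suitable distributions $Q$ give them probabilities $a$ and at least $aa'$. The product of these is at least $(aa')^2$.

Now choose $r\ge1$ with probability $2^{-r}$, choose $r$ of the distributions $Q$ independently and uniformly, and concatenate samples from them. Let $\nu(v)$ be the probability of obtaining $v\in\{0,1\}^k$. The preceding estimates give

$$\prod_{i=1}^B\nu(v_i)\ge(2\Phi)^{-9B}P_\alpha(x)^2.$$

Substitution into (14) yields (13). The theorem is proved.

**Corollary.** *Suppose that (2) holds, and fix sufficiently large constants $d$ and $a$. The least regret of methods of depth $d$ and size $n^a$ tends to $0$ against $F_S$ and to $1/2$ against $\Pi_S$.*

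*Proof.* The upper bounds follow from Theorem 4, since $L-\max\{0,2L-1\}\le1/2$. For every fixed $c>0$, condition (2) implies that eventually $(\log n)^{1/c}\le S\le n$ and $n^a\le2^{S^c}$. Theorem 3 then gives the lower bound $1/2-2\varepsilon$ for every $\varepsilon>0$. The corollary is proved.

Under (2) the whole function in (13) is optimal. Fix $0\le\beta<1$, apply Theorem 3 to the first $\lfloor(1-\beta)n\rfloor$ positions, and append zeros. An automaton that stakes everything on $0$ in its final state gains at least $(1+\beta)/2-\varepsilon$. The given method gains at most $\beta+\varepsilon+o(1)$.

We have not proved a lower bound for all polynomial-time methods. An unconditional one would separate P from PSPACE, since the mixture in Section 2 can be evaluated in polynomial space. We conjecture that, under (2), the distributions of Theorem 1 are indistinguishable from uniform by circuits of polynomial size and arbitrary depth. If so, the proof of Theorem 3 gives the value $1/2$ for polynomial-time methods as well.

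The headers use a majority of secret parities with this conjecture in mind. A single parity would suffice for Theorem 1, but could be recovered by linear algebra. Theorems 1–3 are evidence for the conjecture and not a proof of it: low-degree bounds do not imply polynomial-time hardness in general [10], and we know no reduction from a standard cryptographic assumption.
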